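# The size of radiant and coradiant dualities without upper semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penot's radiant and coradiant duals are quasiconvex programs with as many variables as the primal problem. His criteria for their exactness assume upper semicontinuity. We determine asymptotically the cost of giving up that assumption in $\mathbb R^n$. We consider all weak duals obtained by transforming the objective and the feasible set separately, and in an order-reversing way, into a quasiconvex function and a convex set. For such duals, strong duality with lower semicontinuous radiant or coradiant objectives on convex sets requires at least $n(n+3)/2$ variables. The mere absence of a gap for closed gauges on closed convex sets requires $(n-2)(n+1)/2$ variables. Conversely, $n^2/2+O(n^{3/2})$ variables give strong duality for all quasiconvex problems, and $n^2/2+O(n^{7/4})$ variables give an exact concave dual for all convex problems with finite value. This is asymptotically half the size of the usual lexicographic duals.

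**Key words** Coradiant function. Dual problem. Duality gap. Hemispace. Lexicographic order. Lower bound. Quasiconvexity. Radiant function.

## 1 Introduction

A dual problem is most useful when it keeps the convexity of the primal problem and is not much larger. For quasiconvex minimization on $\mathbb R^n$, the general theory [11] uses the $n+1$ coefficients of a half-space. Continuing the work of Thach [14], Penot [10] showed that $n$ variables are enough for large classes of radiant and coradiant problems. His criteria for strong duality [10, Cor. 3–6] require the objective to be upper semicontinuous, at least along rays. This excludes, for instance, the closed gauges taking the value $+\infty$ which occur in conic problems ([4], [5]).

Without that assumption a gap may appear, and one may hope to close it with a few more variables. We show that about $n^2/2$ variables are necessary and sufficient. The statement concerns the weak duals which share three features with those of [10]: the objective and the feasible set are transformed separately, both transforms reverse the order, and the outcome is a quasiconvex program. No linearity, continuity or measurability of the transforms is assumed. Duals which depend on an algebraic description of the data, such as Ramana's [12], are outside this framework.

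Exact duals of quadratic size are known. The closest to ours is due to Martínez-Legaz [7]. It replaces linear inequalities with lexicographic ones, and its variable includes a square matrix of order $n$. In the convex case, facial reduction [1] leads to the exact conic duals of Liu and Pataki [6], which may need about $n$ vectors of $\mathbb R^n$ for a general cone; see [13] for a recent link between the two approaches. Both thus use about $n^2$ variables. We halve this number and prove that the factor $1/2$ cannot be improved in our framework. For $n=100$, the least size of a strong dual for all quasiconvex problems lies between $5150$ and $6161$.

The sets defined by lexicographic inequalities are the *hemispaces*, that is, the convex sets with a convex complement [9]. They depend on $n(n+1)/2$ parameters, but this count yields neither of our bounds. The parameters range over an orthogonal group, which is not convex, and our transforms may be discontinuous. In fact, at least $n$ further variables are needed. Dimension bounds for convex reformulations have also been obtained in learning theory from finite configurations of points [2]. Here these give only linear bounds, because a hemispace cuts a finite set as a half-space does. We know of no earlier superlinear bound in our framework.

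We follow the terminology of [10]. A set is *radiant* if it is convex and contains $0$. It is *coradiant* if it is convex, does not contain $0$ and is stable under multiplication by numbers $t\ge1$. A function is radiant (resp. coradiant) if its nonempty sublevel sets are. A *closed gauge* is a nonnegative lower semicontinuous (l.s.c.) sublinear function vanishing at $0$; it is radiant. For $z\in\mathbb R^d$, we denote by $\operatorname{lead}z$ the first nonzero coordinate of $z$, with $\operatorname{lead}0:=0$. We write $z\prec0$, $z\preceq0$, $z\succeq0$, $z\succ0$ according to the sign of $\operatorname{lead}z$. Each of these four relations defines a convex set.

## 2 Dual schemes

Let $X:=\mathbb R^n$, identified with its dual. For $f:X\to\mathbb R\cup\{+\infty\}$ and a nonempty set $F\subset X$, the primal problem is

$$(P)\qquad\text{minimize } f(x)\qquad x\in F.$$

Its value is denoted by $\alpha$, and $S_f^<(r):=\{x:f(x)<r\}$.

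Let $\mathcal O$ be a family of objectives stable under finite maxima. Let $\mathcal C$ be a family of nonempty sets stable under nonempty finite intersections. A *dual scheme of size $m$* on $(\mathcal O,\mathcal C)$ assigns a function $f^\sharp:\mathbb R^m\to\overline{\mathbb R}$ to each $f\in\mathcal O$ and a set $F^\sharp\subset\mathbb R^m$ to each $F\in\mathcal C$, in such a way that, for all data in these families:

- **(C)** $f^\sharp$ is quasiconvex and $F^\sharp$ is convex;
- **(R)** $f\le g$ implies $f^\sharp\ge g^\sharp$, and $F\subset G$ implies $F^\sharp\supset G^\sharp$;
- **(W)** $-f^\sharp(y)\le f(x)$ for all $x\in F$, $y\in F^\sharp$.

The dual problem is

$$(D)\qquad\text{maximize } -f^\sharp(y)\qquad y\in F^\sharp.$$

There is *no gap* if its value is $\alpha$. *Strong duality* holds if, moreover, this value is attained.

The basic examples come from a coupling $c:X\times\mathbb R^m\to\mathbb R^d$ through the formulas

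$$f^\sharp(y):=-\inf\{f(x):c(x,y)\succeq0\},\qquad F^\sharp:=\{y:\forall x\in F\ \ c(x,y)\succeq0\}.\tag{1}$$

The first one is the conjugacy associated with a polarity ([15], [10, Section 5]). For $d=1$, the couplings $\langle x,y\rangle-1$ and $1-\langle x,y\rangle$ give the radiant and coradiant duals of [10]. The separation criterion [10, Prop. 2] extends at once.

**Lemma 1** *If $c$ is affine in its second variable, (1) defines a dual scheme on all functions and all nonempty sets. Strong duality holds as soon as some $y$ satisfies*

$$\forall x\in S_f^<(\alpha),\ \forall u\in F\qquad c(x,y)\prec0\preceq c(u,y).\tag{2}$$

**Proof.** Conditions (R) and (W) and the convexity of $F^\sharp$ are clear. For $r\in\mathbb R$, one has $f^\sharp(y)\le r$ exactly when $c(x,y)\prec0$ for all $x\in S_f^<(-r)$. Thus $f^\sharp$ is quasiconvex. Relation (2) means that $y\in F^\sharp$ and $-f^\sharp(y)\ge\alpha$. $\square$

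**Example.** In $\mathbb R^2$, let $f(x):=0$ if $x_1\le1$, $f(x):=1$ otherwise, and let $F:=\{x:x_1\ge1+e^{-x_2}\}$. Then $f$ is l.s.c. and radiant, $F$ is closed and convex, and $\alpha=1$. Every closed half-plane containing $F$ meets $\{x:x_1\le1\}$, so the radiant dual has value $0$.

Our lower bounds use the three conditions only through the next lemma.

**Lemma 2** *Let a dual scheme be given, let $I$, $J$ be nonempty finite sets and let $\xi\in X$. Suppose $f_i\in\mathcal O$, $y_i\in\mathbb R^m$ $(i\in I)$ and $F_j\in\mathcal C$, $z_j\in F_j^\sharp$ $(j\in J)$ satisfy*

$$\max_{i\in I}f_i(\xi)<\min_{i\in I}\big(-f_i^\sharp(y_i)\big),\qquad\xi\in\bigcap_{j\in J}F_j.$$

*Then the convex hulls of $\{y_i:i\in I\}$ and $\{z_j:j\in J\}$ are disjoint.*

**Proof.** Let $f:=\max_if_i$ and $F:=\bigcap_jF_j$. By (R), $f^\sharp(y_i)\le f_i^\sharp(y_i)$ and $z_j\in F^\sharp$. By (C), a point $y$ of both hulls would satisfy $y\in F^\sharp$ and $-f^\sharp(y)>f(\xi)$. Since $\xi\in F$, this contradicts (W). $\square$

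## 3 Obstructions to exact duality

Let us introduce a family of hemispaces of $\mathbb R^k$, $k\ge1$. Let $\Omega$ be the set of pairs $\omega=(a,\sigma)$, where $a=(a_{ij})_{0\le i<j\le k}$ has positive entries and $\sigma=(\sigma_1,\dots,\sigma_k)\in\{-1,1\}^k$. We put $\sigma_0:=1$ and define an invertible triangular operator $L_\omega$ on $\mathbb R^{k+1}$ by

$$(L_\omega v)_i:=\sigma_i\Big(\sum_{j>i}a_{ij}v_j-v_i\Big),\qquad i=0,\dots,k.$$

The sets

$$H_\omega^-:=\{x\in\mathbb R^k:L_\omega(1,x)\prec0\},\qquad H_\omega^+:=\{x\in\mathbb R^k:L_\omega(1,x)\succ0\}$$

are convex and complementary.

The following proof adapts the classical argument showing that a real function has only countably many local extreme values. For $k=1$ the statement is akin to Debreu's observation [3] that the lexicographic order has no utility function.

**Proposition 3** *Let $y:\Omega\to\mathbb R^m$ be any map such that, for every $x\in\mathbb R^k$,*

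$$\operatorname{co}\{y(\omega):x\in H_\omega^-\}\cap\operatorname{co}\{y(\omega):x\in H_\omega^+\}=\emptyset.\tag{3}$$

*Then $m\ge k(k+3)/2$.*

**Proof.** We fix the entries of $a$ one at a time, row after row, leaving all the signs free. We claim that each value can be chosen so as to lower the dimension of the affine hull of the remaining points $y(\omega)$.

Suppose the entries preceding $a_{ij}$ have been fixed. Let $\Omega'$ be the corresponding subset of $\Omega$ and let $E$ be the affine hull of $y(\Omega')$. Given $t>0$, define $v\in\mathbb R^{k+1}$ by $v_i:=t$, $v_j:=1$, $v_l:=0$ for the other indices $l>i$, and

$$v_l:=\sum_{h>l}a_{lh}v_h\qquad\text{for } l=i-1,\dots,0.\tag{4}$$

Only fixed entries occur in (4), and $v_0>0$. Thus $v=v_0(1,x)$ for some $x\in\mathbb R^k$. For $\omega\in\Omega'$, the coordinates of $L_\omega v$ of index less than $i$ vanish, and the one of index $i$ is $\sigma_i(a_{ij}-t)$. This number takes both signs on $\Omega'$. By (3) and the separation theorem in $E$, there is a nonconstant affine function $\ell_t$ on $E$ such that

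$$\forall\omega\in\Omega'\qquad\sigma_i(a_{ij}-t)\,\ell_t(y(\omega))\ge0.\tag{5}$$

For $B$ in a countable base of open subsets of $E$ and $\varepsilon\in\{-1,1\}$, let

$$T(B,\varepsilon):=\{a_{ij}:\ \omega\in\Omega',\ \sigma_i=\varepsilon,\ y(\omega)\in B\}.$$

There are countably many such sets, so we can choose $t>0$ which is neither the least nor the greatest element of any of them. Let $\omega\in\Omega'$ satisfy $a_{ij}=t$, and suppose $\ell_t(y(\omega))\ne0$. Then $\ell_t$ has a constant nonzero sign on some basic set $B$ containing $y(\omega)$. By (5), $T(B,\sigma_i)$ lies on one side of $t$. As it contains $t$, this contradicts the choice of $t$. Hence, once we fix $a_{ij}:=t$, all the remaining points lie in the hyperplane $\ell_t^{-1}(0)$ of $E$. The claim is proved.

When all the entries are fixed, the $2^k$ points $y(a,\sigma)$ lie in an affine space $E$ with $\dim E\le m-k(k+1)/2$. For $i\in\{1,\dots,k\}$, define $v$ by $v_i:=1$, $v_l:=0$ for $l>i$, and (4). Then $v_0>0$ and $\operatorname{lead}L_\omega v=-\sigma_i$. By (3), the polytopes generated by the points with $\sigma_i=1$ and by those with $\sigma_i=-1$ are disjoint. So there is an affine function $g_i$ on $E$ with $\sigma_ig_i(y(a,\sigma))>0$ for all $\sigma$.

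The image of $(g_1,\dots,g_k):E\to\mathbb R^k$ meets every open orthant. No hyperplane does so: if $\beta\ne0$ and $r\ge0$, the hyperplane $\{z:\langle\beta,z\rangle=r\}$ misses an open orthant on which $\beta_iz_i\le0$ for all $i$. Therefore $\dim E\ge k$ and $m\ge k(k+1)/2+k$. $\square$

**Theorem 4** *Consider a dual scheme of size $m$ on $\mathbb R^n$. In each assertion, suppose that it is defined on the data mentioned and has the stated property whenever $0<\alpha<+\infty$.*

*(a) If strong duality holds for l.s.c. radiant objectives vanishing around $0$ and convex feasible sets, then $m\ge n(n+3)/2$.*

*(b) If there is no gap for the same objectives and closed convex feasible sets, then $m\ge(n-1)(n+2)/2$.*

*(c) If there is no gap for closed gauges and closed convex feasible sets, then $m\ge(n-2)(n+1)/2$.*

**Proof.** We apply Proposition 3 with $k=n$, $n-1$ and $n-2$ respectively; there is nothing to prove if $k\le0$. It suffices to check (3) for finite subfamilies of $\Omega$.

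For $v=(\lambda,x)\in\mathbb R\times\mathbb R^k$, write

$$P_\omega(v,s):=\sum_{i=0}^k(L_\omega v)_is^i=\langle x,u_\omega(s)\rangle-\lambda,$$

where $u_\omega$ is a polynomial curve with $u_\omega(0)\neq0$. The polynomial $\langle x,u_\omega(s)\rangle-1$ is nonzero and has degree at most $k$. For small $s>0$, it is positive if $x\in H_\omega^+$ and negative if $x\in H_\omega^-$.

(a) For an integer $p\ge1$, let

$$C_{\omega,p}^\pm:=\{x:\forall s\in[0,1/p]\ \ \pm(\langle x,u_\omega(s)\rangle-1)\ge0\},$$

and let $C^\pm_{\omega,0}:=\emptyset$. These closed convex sets increase with $p$, their union is $H_\omega^\pm$, and $C_{\omega,1}^-$ is a neighborhood of $0$. Let $f_\omega$ be equal to $1-1/p$ on $C_{\omega,p}^-\setminus C_{\omega,p-1}^-$ and to $1$ on $F_\omega:=H_\omega^+$. Then $f_\omega$ is l.s.c., radiant and null around $0$, and $\alpha=1$.

Choose $y(\omega)\in F_\omega^\sharp$ with $-f_\omega^\sharp(y(\omega))=1$. Since $f_\omega<1$ on $H_\omega^-$, Lemma 2 with $\xi:=x$ gives (3).

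(b) In $X=\mathbb R^k\times\mathbb R$, consider the closed convex sets

$$G_\omega^\pm:=\{(x,\tau):\forall s\in[0,1]\ \ \pm(\langle x,u_\omega(s)\rangle-1)+\tau s^{k+1}\ge0\}.$$

If $(x,\tau)\in G_\omega^\pm$, the term of lowest degree shows that $x\in H_\omega^\pm$. Conversely, if $x\in H_\omega^\pm$, the function $\pm s^{-k-1}(\langle x,u_\omega(s)\rangle-1)$ is bounded below on $(0,1]$, so that $(x,\tau)\in G_\omega^\pm$ for all large $\tau$. In particular, the two sets are nonempty and disjoint. Moreover, $G_\omega^-$ is a neighborhood of $0$.

Let $f_\omega$ be $0$ on $G_\omega^-$ and $1$ elsewhere, and let $F_\omega:=G_\omega^+$. Then $\alpha=1$. As there is no gap, we can choose $y(\omega)\in F_\omega^\sharp$ with $-f_\omega^\sharp(y(\omega))>0$. Given $x$ and finitely many $\omega$, Lemma 2 applies with $\xi:=(x,\tau)$ for $\tau$ large enough. This gives (3).

(c) In $X=\mathbb R^{k+1}\times\mathbb R$, let

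$$f_\omega(v,\tau):=\max\Big(0,\sup_{0<s\le1}\big(s^{-k}P_\omega(v,s)-\tau s\big)\Big),$$

$$F_\omega:=\{(v,\tau):\forall s\in(0,1]\ \ s^{-k}P_\omega(v,s)+\tau s\ge1\}.$$

Then $f_\omega$ is a closed gauge and $F_\omega$ is closed and convex. On $F_\omega$ we have $f_\omega(v,\tau)\ge\sup_{0<s\le 1}(1-2\tau s)\ge1$. The value $1$ is attained for $L_\omega v=(0,\dots,0,1)$, $\tau=0$. Thus $\alpha=1$, and we choose $y(\omega)$ as in (b).

Let $x$ and finitely many $\omega$ be given. When $x\in H_\omega^+$, the function $s^{-k}P_\omega((1,x),s)$ has a limit in $(0,+\infty]$ as $s\to0_+$. Take $v:=\lambda(1,x)$, with $\lambda>0$ so large that the corresponding limits for $v$ all exceed $1$. For large $\tau$, the point $\xi:=(v,\tau)$ belongs to $F_\omega$ when $x\in H_\omega^+$ and satisfies $f_\omega(\xi)=0$ when $x\in H_\omega^-$. Lemma 2 gives (3) again. $\square$

The same sets settle the coradiant case.

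**Corollary 5** *Assertions (a) and (b) remain true for l.s.c. coradiant objectives, the feasible sets being the convex (resp. closed convex) neighborhoods of $0$.*

**Proof.** The sets $C_{\omega,p}^+$ and $G_\omega^+$ are intersections of half-spaces of the form $\{\xi:\langle\xi,\eta\rangle\ge1\}$, hence are coradiant. They are contained in the closed coradiant half-space $D_\omega$ of $X$ defined by $\langle x,u_\omega(0)\rangle\ge1/2$.

For (a), take $f_\omega:=1-1/p$ on $C_{\omega,p}^+\setminus C_{\omega,p-1}^+$ and $F_\omega:=H_\omega^-$. For (b), take $f_\omega:=0$ on $G_\omega^+$ and $F_\omega:=G_\omega^-$. In both cases, let $f_\omega$ be $1$ on the rest of $D_\omega$ and $+\infty$ outside $D_\omega$. Then $f_\omega$ is l.s.c. and coradiant, and $\alpha=1$ because $F_\omega$ meets $D_\omega$. The preceding proofs apply with the two signs exchanged. $\square$

**Example.** The bound of Theorem 4(a) is attained for $n=1$ and $n=2$. For $n=2$, use (1) with

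$$c(x,y):=(y_1x_1+y_2x_2-1,\ y_3x_1+y_4x_2,\ y_5).$$

As $S:=S_f^<(\alpha)$ is a neighborhood of $0$, we can choose $(y_1,y_2)$ so that the first coordinate is nonpositive on $S$ and nonnegative on $F$. It vanishes on a line $\Lambda$ not containing $0$. The disjoint intervals $S\cap\Lambda$ and $F\cap\Lambda$ are separated in the same sense by an affine function on $\Lambda$ with at most one zero. That function can be written $y_3x_1+y_4x_2$. Taking $y_5:=-1$ if it has a zero in $S$ and $y_5:=1$ otherwise, we get (2). For $n=1$, the coupling $(y_1x-1,y_2)$ works in the same way.

## 4 Lexicographic couplings with fewer variables

Let $V:=\mathbb R^N$. For an orthonormal basis $e=(e_1,\dots,e_N)$ of $V$, let $W_i$ be the span of $e_i,\dots,e_N$, with $W_{N+1}:=\{0\}$. We first recall the lexicographic separation theorem ([7], [8]) in the form we need.

**Lemma 6** *If $S$ and $F$ are disjoint convex subsets of $\mathbb R^{N-1}$, there is an orthonormal basis $e$ of $V$ such that the vector $(\langle(1,x),e_i\rangle)_{1\le i\le N}$ is $\prec0$ for $x\in S$ and $\succ0$ for $x\in F$.*

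**Proof.** The convex hull $K$ of $(\{1\}\times F)\cup(-(\{1\}\times S))$ does not contain $0$. Suppose $e_1,\dots,e_{i-1}$ have been chosen and let $W$ be their orthogonal complement. Separating $K\cap W$ from $0$ in $W$, we get a unit vector $e_i\in W$ with $\langle\cdot,e_i\rangle\ge0$ on $K\cap W$; any unit vector of $W$ will do if that set is empty. In the resulting basis, the first nonzero coordinate of each point of $K$ is positive. $\square$

Taking the rows $e_1,\dots,e_N$ as dual variables costs $N^2$ numbers. Yet the $i$-th row matters only on $W_i$, so only $N(N+1)/2$ linear conditions have to be met. The difficulty is that $W_i$ depends on $e$: in a fixed smaller space of matrices, the conditions may be inconsistent for some bases. We overcome it by allowing the rows to start after a delay. A dimension count, as in Whitney's generic projection argument, shows that no basis makes the conditions inconsistent for all delays.

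Let $0\le k<h\le N$. We say that a bilinear map $b:V\times\mathbb R^M\to\mathbb R^d$ *reads the levels $k+1,\dots,h$* if, for every orthonormal basis $e$, there is $y\in\mathbb R^M$ such that

$$\forall v\in W_{k+1}\qquad\operatorname{lead}b(v,y)=\operatorname{lead}\big(\langle v,e_{k+1}\rangle,\dots,\langle v,e_h\rangle\big).\tag{6}$$

**Proposition 7** *Let $p\ge1$ and $d\ge h-k+p-1$ be integers. For $q=0,\dots,p-1$, let*

$$\gamma_q:=q(N-k)+\sum_{i=k+1}^h(N+1-i)+(d-q-h+k)(N-h).$$

*If*

$$pM>\frac{N(N-1)}2+\sum_{q=0}^{p-1}(\gamma_q-1),\tag{7}$$

*then almost every bilinear map $b:V\times\mathbb R^M\to\mathbb R^d$ reads the levels $k+1,\dots,h$.*

**Proof.** We identify $b=(b_1,\dots,b_d)$ with the linear map $R:V^d\to\mathbb R^M$ given by $\langle Rw,y\rangle=\sum_tb_t(w_t,y)$. Given $e$ and a delay $q\in\{0,\dots,p-1\}$, let $E_q$ be the space of those $w\in V^d$ for which

- $w_t\in W_{k+1}$ for $t\le q$,
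- $w_{q+i}\in W_{k+i}$ for $1\le i\le h-k$,
- $w_t\in W_{h+1}$ for $t>q+h-k$.

Its dimension is $\gamma_q$. Define a linear form on $V^d$ by

$$\varphi_q(w):=\sum_{i=1}^{h-k}\langle w_{q+i},e_{k+i}\rangle.$$

It is nonzero on $E_q$. It vanishes on $E_{q'}$ for $q'<q$, since $w_{q+i}\in W_{k+i+1}$ when $w\in E_{q'}$ and $1\le i\le h-k$.

Suppose that, for some $q$, the form $\varphi_q$ vanishes on $E_q\cap\ker R$. Then there is $y$ such that $\langle Rw,y\rangle=\varphi_q(w)$ for all $w\in E_q$. Taking $w$ with a single nonzero component, we obtain

- $b_t(\cdot,y)=0$ on $W_{k+1}$ for $t\le q$,
- $b_{q+i}(\cdot,y)=\langle\cdot,e_{k+i}\rangle$ on $W_{k+i}$ for $1\le i\le h-k$,
- $b_t(\cdot,y)=0$ on $W_{h+1}$ for $t>q+h-k$.

If $v\in W_{k+i}\setminus W_{k+i+1}$ with $1\le i\le h-k$, the first nonzero coordinate of $b(v,y)$ therefore has index $q+i$ and equals $\langle v,e_{k+i}\rangle$. If $v\in W_{h+1}$, then $b(v,y)=0$. Thus (6) holds.

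Consequently, if $b$ does not read the levels $k+1,\dots,h$, there are a basis $e$ and vectors $w^0,\dots,w^{p-1}$ with

$$w^q\in E_q,\qquad\varphi_q(w^q)=1,\qquad Rw^q=0\qquad(q=0,\dots,p-1).\tag{8}$$

Let $\Sigma$ be the set of tuples $(e,w^0,\dots,w^{p-1})$ satisfying the first two conditions. Expressing all vectors in the basis $e$, we identify $\Sigma$ with the product of the orthogonal group and an affine space. It is a smooth manifold whose dimension is the right-hand side of (7).

At each point of $\Sigma$, the matrix $(\varphi_q(w^{q'}))$ is triangular with unit diagonal, so the vectors $w^q$ are linearly independent. The third condition of (8) thus consists of $pM$ independent linear equations in $R$. It defines a submanifold of codimension $pM$ of $\Sigma\times\mathcal L$, where $\mathcal L$ is the space of all linear maps from $V^d$ to $\mathbb R^M$. By (7), this submanifold has dimension less than $\dim\mathcal L$. Its projection on $\mathcal L$ therefore has measure zero, and it contains every $R$ for which the conclusion fails. $\square$

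**Corollary 8** *For $N\ge2$, some bilinear map reads the levels $1,\dots,N$ with*

$$M=\frac{N(N+1)}2+\big\lfloor N\sqrt{N-1}\big\rfloor.$$

**Proof.** Take $k=0$, $h=N$, $p:=\lceil\sqrt{N-1}\rceil$ and $d:=N+p-1$. Then $\gamma_q=qN+N(N+1)/2$, and (7) becomes

$$M>\frac{N(N+1)}2-1+\frac N2\Big(\frac{N-1}p+p-1\Big).$$

This holds because $(N-1)/p\le\sqrt{N-1}$ and $p-1<\sqrt{N-1}$. $\square$

To obtain a concave dual, we must also be able to stop at an arbitrary level.

**Corollary 9** *There are $M\le N^2/2+O(N^{7/4})$ and a bilinear map $b$ on $V\times\mathbb R^M$ which reads the levels $1,\dots,h$ for every $h\in\{1,\dots,N\}$.*

**Proof.** Let $p:=\lceil N^{1/2}\rceil$, $\rho:=\lceil N^{3/4}\rceil$ and $d:=\rho+p-1$. For each multiple $k$ of $\rho$ with $0\le k<N$, let $M_k:=d(N-k)+pN$. Since $\gamma_q\le d(N-k)$ and $p^2N\ge N^2$, condition (7) holds with $M=M_k$ for every $h$ with $k<h\le\min(k+\rho,N)$. A finite union of null sets is null, so one map $b^k$ reads the levels $k+1,\dots,h$ for all these $h$.

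Let $b$ be the concatenation of the maps $b^k$ in increasing order of $k$, each with its own variable $y^k\in\mathbb R^{M_k}$. Given $e$ and $h$, choose $y^k$ as in (6) for the levels $k+1,\dots,\min(k+\rho,h)$ if $k<h$, and take $y^k:=0$ otherwise. On $W_{h+1}$ all the blocks vanish. If $v\in W_i\setminus W_{i+1}$ with $i\le h$, the blocks preceding the one containing level $i$ vanish, and that block has leading coordinate $\langle v,e_i\rangle$. Finally,

$$\sum_kM_k\le\rho\sum_k(N-k)+2pN\lceil N/\rho\rceil\le\frac{N^2}2+\rho N+2pN\lceil N/\rho\rceil=\frac{N^2}2+O(N^{7/4}).\qquad\square$$

The maps $b$ depend only on $N$. They can be obtained by drawing their coefficients (or those of the blocks $b^k$) from any distribution with a density. We do not have an explicit formula for them.

## 5 Strong duality without semicontinuity

We now take $N:=n+1$ and $c(x,y):=b((1,x),y)$.

**Theorem 10** *On $\mathbb R^n$ there is a dual scheme of size*

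$$\frac{(n+1)(n+2)}2+\big\lfloor(n+1)\sqrt n\big\rfloor$$

*for which strong duality holds for every quasiconvex objective and every nonempty convex feasible set.*

**Proof.** Take $b$ from Corollary 8 and use (1). The convex sets $S_f^<(\alpha)$ and $F$ are disjoint. Lemma 6 provides a basis $e$ separating them, and (6) provides a vector $y$ satisfying (2). We conclude by Lemma 1. $\square$

Taking $F:=\{x\}$, we see that every quasiconvex function is recovered from its conjugate:

$$f(x)=\max\{-f^\sharp(y):c(x,y)\succeq0\}.$$

Thus exact quasiconvex conjugation [7] is possible with asymptotically half as many variables.

For a convex problem one would like the dual objective to be concave, not only quasiconcave. This can be achieved with the same leading term. The next dual is a compressed form of facial reduction ([1], [6]). As usual, an extended-real-valued function is called convex if its epigraph is convex.

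**Theorem 11** *On $\mathbb R^n$ there is a dual scheme of size at most $n^2/2+O(n^{7/4})$ in which every $f^\sharp$ is convex, and for which strong duality holds whenever $f$ and $F$ are convex and $\alpha$ is finite.*

**Proof.** Take $b$ from Corollary 9. The dual variable is a pair $(y,g)$, where $y\in\mathbb R^M$ and $g$ is an affine function on $X$. Let

$$F^\sharp:=\{(y,g):\forall x\in F\ \ (c(x,y),g(x))\succeq0\}.$$

If $c(x,y)\preceq0$ for all $x\in\operatorname{dom}f$, let

$$f^\sharp(y,g):=\sup\{g(x)-f(x):x\in\operatorname{dom}f,\ c(x,y)=0\};$$

otherwise let $f^\sharp(y,g):=+\infty$. The epigraph of $f^\sharp$ consists of the triples $(y,g,r)$ such that

$$\forall x\in\operatorname{dom}f\qquad(c(x,y),\,g(x)-f(x)-r)\preceq0.$$

It is convex, and it increases with $f$. Hence (C) and (R) hold. If $(y,g)\in F^\sharp$, $f^\sharp(y,g)<+\infty$ and $x\in F\cap\operatorname{dom}f$, then $c(x,y)=0$ and $g(x)\ge0$, so that $-f^\sharp(y,g)\le f(x)$. This proves (W), the other cases being trivial.

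Now let $f$ and $F$ be convex, with $\alpha$ finite. Apply Lemma 6 in $X\times\mathbb R$ to the disjoint convex sets $\{(x,r):r>f(x)\}$ and $F\times\{\alpha\}$. Write the resulting coordinates of $(1,x,r)$ as $\langle(1,x),e_i\rangle-\mu_ir$, with $e_i\in V$, and let $h+1$ be the first index $i$ with $\mu_i\ne0$. Then $e_1,\dots,e_h$ are orthonormal in $V$. Completing them to an orthonormal basis, we find $y$ such that

$$\forall x\in X\qquad\operatorname{lead}c(x,y)=\operatorname{lead}\big(\langle(1,x),e_i\rangle\big)_{1\le i\le h};$$

if $h=0$, we take $y:=0$. Thus $c(\cdot,y)\preceq0$ on $\operatorname{dom}f$ and $c(\cdot,y)\succeq0$ on $F$.

At a point $x_0\in F\cap\operatorname{dom}f$ the first $h$ coordinates vanish. Hence $\langle(1,x_0),e_{h+1}\rangle\le\mu_{h+1}r$ for all $r>f(x_0)$, which forces $\mu_{h+1}>0$. Let

$$g(x):=\mu_{h+1}^{-1}\langle(1,x),e_{h+1}\rangle-\alpha.$$

Suppose $c(x,y)=0$. If $x\in F$, the sign of the coordinate of index $h+1$ gives $g(x)\ge0$. If $x\in\operatorname{dom}f$, it gives $g(x)+\alpha\le r$ for all $r>f(x)$, that is, $g(x)-f(x)\le-\alpha$. Therefore $(y,g)\in F^\sharp$ and $-f^\sharp(y,g)\ge\alpha$. $\square$

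Comparing these two theorems with the results of Section 3, we get the announced estimate.

**Corollary 12** *In each of the situations of Theorem 4 and Corollary 5, the least size of a dual scheme is $n^2/2+O(n^{3/2})$. The least size of a scheme with convex functions $f^\sharp$ and strong duality for all convex problems with finite value is $n^2/2+O(n^{7/4})$.*

## 6 The role of the assumptions

Each half of (C) and each half of (R) is needed for a bound growing with $n$. In the following examples, $\Gamma$ is the unit circle of $\mathbb R^2$ and $B$ is the open unit disc. Every set between $B$ and $B\cup\Gamma$ is convex.

**Example.** Let $\theta$ be a bijection from the set of orthonormal bases of $\mathbb R^{n+1}$ onto $\Gamma$. Let $c(x,\theta(e))$ be the vector of coordinates of $(1,x)$ in the basis $e$. Define $f^\sharp$ on $\Gamma$ and $F^\sharp\subset\Gamma$ by (1). Extend $f^\sharp$ by $-\infty$ on $B$ and by $+\infty$ outside $B\cup\Gamma$. By Lemma 6, two variables give strong duality for all quasiconvex problems, and only the convexity of $F^\sharp$ fails. If instead we extend $f^\sharp$ by $+\infty$ off $\Gamma$ and add $B$ to $F^\sharp$, only the quasiconvexity of $f^\sharp$ fails.

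**Example.** Let $\theta$ be a bijection from the family of nonempty closed convex sets onto $\Gamma$. Put $F^\sharp:=\{\theta(F)\}$ and $f^\sharp(\theta(F)):=-\inf f(F)$, with $f^\sharp:=-\infty$ on $B$ and $f^\sharp:=+\infty$ outside $B\cup\Gamma$. Strong duality holds, and only the order reversal of $F\mapsto F^\sharp$ fails.

**Example.** Let $\theta$ be a bijection from the family of l.s.c. functions onto $\Gamma$. In $\mathbb R^2\times\mathbb R$, put $f^\sharp(\theta(f),t):=-t$, with $f^\sharp:=+\infty$ elsewhere, and

$$F^\sharp:=(B\times\mathbb R)\cup\{(\theta(g),t):g\text{ l.s.c.},\ t\le\inf g(F)\}.$$

Strong duality holds when $\alpha$ is finite, and only the order reversal of $f\mapsto f^\sharp$ fails.

We have not determined the second-order term. In the situation of Theorem 4(a), the excess of the least size over $n(n+3)/2$ is zero for $n\le2$ and is $O(n^{3/2})$ in general. We do not know whether the exponent $3/2$ can be lowered.

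## References

[1] J.M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl. 83 (1981), 495-530.

[2] B. Chornomaz, S. Moran and T. Waknine, On reductions and representations of learning problems in Euclidean spaces, arXiv:2411.10784 (2024).

[3] G. Debreu, Representation of a preference ordering by a numerical function, in *Decision Processes*, R.M. Thrall, C.H. Coombs and R.L. Davis, eds., Wiley, New York (1954), 159-165.

[4] R.M. Freund, Dual gauge programs, with applications to quadratic programming and the minimum-norm problem, Math. Programming 38 (1987), 47-67.

[5] M.P. Friedlander, I. Macêdo and T.K. Pong, Gauge optimization and duality, SIAM J. Optim. 24 (2014), 1999-2022.

[6] M. Liu and G. Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, Math. Programming 167 (2018), 435-480.

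[7] J.-E. Martínez-Legaz, Exact quasiconvex conjugation, Z. Oper. Res. 27 (1983), 257-266.

[8] J.-E. Martínez-Legaz and I. Singer, Lexicographical separation in $\mathbb R^n$, Linear Algebra Appl. 90 (1987), 147-163.

[9] J.-E. Martínez-Legaz and I. Singer, The structure of hemispaces in $\mathbb R^n$, Linear Algebra Appl. 110 (1988), 117-179.

[10] J.-P. Penot, Radiant and coradiant dualities, Pacific J. Optim. 6 (2010), 263-279.

[11] J.-P. Penot and M. Volle, On quasi-convex duality, Math. Oper. Res. 15 (1990), 597-625.

[12] M.V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, Math. Programming 77 (1997), 129-162.

[13] M.S. Scott, Convexity from order: a theory of faces and generalized separation, arXiv:2609.05775 (2026).

[14] P.T. Thach, Diewert-Crouzeix conjugation for general quasiconvex duality and applications, J. Optim. Theory Appl. 86 (1995), 719-743.

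[15] M. Volle, Conjugaison par tranches, Ann. Mat. Pura Appl. 139 (1985), 279-312.
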